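\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rk}{R^{\mathrm{known}}}

\title{Ensemble Methods for Individualized Treatment Effects\\ on Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clinical trials and A/B tests report treatment effects on many scales, such as differences, ratios, odds ratios and hazard ratios. For differences, order $\log K$ observations suffice to compete with the best of $K$ models of the individualized effect, however complicated the truth is. We determine the cost of this task on every regular scale, for outcomes with finitely many values. Suppose there are $n$ observations and $N$ covariate profiles, and the goal is to match the best model up to a constant factor. If the scale is collapsible, the minimax regret has order $(\log K)/n$. On every other scale it has order $N/[n\log(eN/\log K)]$, so the candidates save only a logarithm over learning from scratch. When the covariate distribution is known, the rate becomes $N^{1-1/r}(\log K)^{1/r}/n$, where $r$ is a degree attached to the contours of the scale. It equals one for the risk ratio and two for the odds ratio, and is infinite for the cumulative hazard ratio. Finally, between consecutive thresholds of this hierarchy, a generalization of causal stacking attains the exact limiting minimax regret, while every model selection rule pays at least its square root.
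\end{abstract}

\section{Introduction}

A model of individualized treatment effects assigns to each covariate profile $x$ a number $\tau(x)$ that compares outcomes under treatment and control. The comparison can be made in many ways. The machine learning literature mostly uses the difference of means, which gives the conditional average treatment effect (CATE). Online experiments often report relative lift, and medical studies often report odds ratios or hazard ratios.

On any scale, an analyst who has fitted several models must decide what to deploy without ever observing $\tau$. For the CATE, Han \& Wu \cite{hw} showed that randomization alone solves this problem. Their \emph{causal stacking} algorithm competes with the best of $K$ candidates once the sample size is much larger than $\log K$. The guarantee needs no consistent outcome model and does not depend on the number of covariates. Thus combining CATE models escapes the curse of dimensionality, although fitting them does not.

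It is not clear that other scales share this property. Suppose half of the profiles have control and treatment risks $(0.1,0.5)$ and half have $(0.5,0.9)$. Then the odds ratio is $9$ at every profile. In a second population every profile has risks $(0.3,0.7)$ and odds ratio $49/9$. If the two halves are mixed irregularly and no profile is sampled twice, a randomized trial cannot distinguish these populations. The analyst cannot even choose between the constant models $9$ and $49/9$.

In this paper we find out how much data is needed, on every regular scale. A dimension-free guarantee exists exactly when the scale is \emph{collapsible}. On all other scales, combining just two models over $N$ profiles requires order $N/\log N$ observations, and we construct an ensemble that achieves this. Knowing the frequencies of the profiles lowers the requirement to $N^{1-1/r}$, where $r$ is the degree of the scale. For the odds ratio with $b$ binary covariates, this is a drop from $2^b/b$ to $2^{b/2}$. These rates are sharp jointly in the sample size, the number of profiles and the number of models.

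\section{Formal Problem Statement}

\subsection{Assumptions on the randomized experiment}
We observe $n$ i.i.d.\ units $(X_i,O_i)$. The profile $X_i\in[N]$ has law $P$. The record $O_i=(Z_i,Y_i)$ consists of the assigned treatment and the corresponding potential outcome, and lies in a finite set $\cO$. Given $X_i=x$, it has law $Q_{u(x)}$, where $u(x)\in U$. Here $U$ is a compact convex subset of a Euclidean space with nonempty interior, and $u\mapsto Q_u$ is a known injective affine map. Consequently there is a function $\Gamma$ on $\cO$ with $\E[\Gamma(O_i)\mid X_i]=u(X_i)$.

The main example is a Bernoulli($p$) design with a binary outcome. There $u=(\mu_0,\mu_1)$ lists the means of the two potential outcomes, and
\[
\Gamma=\big((1-Z)Y/(1-p),\ ZY/p\big).
\]
We assume nothing about how $u(x)$ varies with $x$.

\subsection{Effect scales}
A \emph{scale} is a function $\theta:U\to[-1,1]$, and the individualized effect is $\tau(x)=\theta(u(x))$. The range is only a normalization. We assume that $\theta$ is \emph{regular}: it is real analytic with nonzero gradient on an open convex set $\Omega\supset U$.

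The scale is \emph{collapsible} if each contour $\{u\in U:\theta(u)=a\}$ is convex. This says that pooling groups with a common effect preserves that effect. The following notion refines collapsibility.

\medskip\noindent\textbf{Definition.} The \emph{degree} of $\theta$ is the least integer $r$ with the following property. There is a $\kappa<\infty$ such that, for all $s,t\in\theta(U)$, some polynomial $q_{s,t}$ of degree at most $r$ satisfies
\begin{equation}\label{sand}
(t-s)^2-\kappa(\theta-t)^2\ \le\ q_{s,t}\ \le\ \kappa(\theta-s)^2-(t-s)^2\qquad\text{on }U.
\end{equation}
If there is no such integer, the degree is infinite.

\medskip
For $s\ne t$, the polynomial $q_{s,t}$ is positive on the contour at $t$ and negative on the contour at $s$, so $r\ge1$. We may and do take $q_{t,s}=-q_{s,t}$ and $q_{s,s}=0$. Section \ref{examples} shows that, for standard scales, $r$ is the algebraic degree of a typical contour.

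\subsection{The estimation problem}
The analyst has candidate models $f_1,\dots,f_K:[N]\to[-2,2]$. They were trained on separate data, so we treat them as fixed. Write $f_w=\sum_kw_kf_k$, and let $\|\cdot\|$ be the $L^2(P)$ norm. For a leading constant $C\ge1$, the minimax regret is
\[
R_C=\inf_{\hat f}\ \sup_{P,\,u,\,f_1,\dots,f_K}\Big\{\E\|\hat f-\tau\|^2-C\min_k\|f_k-\tau\|^2\Big\}.
\]
The infimum runs over all procedures that see the data and the candidates. They may randomize and may output any function. We write $\Rk_C$ when the procedure is also given $P$, as happens when participants are drawn from a registry or a user base.

Throughout, $N\ge2$, $2\le K\le e^N$, and
\[
\ell=\log K,\qquad d_r=N^{1-1/r}\ell^{1/r},\qquad d_*=\frac{N}{\log(eN/\ell)}.
\]
Constants $c,c'$ and those implicit in $\asymp$, $\lesssim$, $\gtrsim$ may depend on $\theta$, $U$, $Q$, $C$ and $r$, but never on $n$, $N$ or $K$.

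\section{Our Proposal}

\subsection{The algorithms}
Causal stacking regresses an unbiased pseudo-outcome on the candidates. One record yields an unbiased estimate of $\theta(u)$ only if $\theta$ is affine, so we build one pseudo-outcome per \emph{profile}.

Put $m=n/2$ and retain a Poisson($m$) number of units. If this number exceeds $n$, output $f_1$. Let $n_{x,o}$ count the retained units with profile $x$ and record $o$. Let $n_x=\sum_on_{x,o}$, which has mean $\lambda_x=mP(x)$.

\paragraph{Unknown covariate distribution.}
Define $F(\lambda Q_u)=\lambda\theta(u)$ for $\lambda\ge0$ and $u\in U$. This function is Lipschitz, because $\theta$ is Lipschitz and both $\lambda$ and $\lambda u$ are linear in $\lambda Q_u$. Extend it to a Lipschitz function on $\R^{\cO}$, and set $\Phi(y)=F((y_o^2)_{o\in\cO})$. Fix a smooth radial function $\chi$ on $\R^{\cO}$, supported in the unit ball, with $\chi(0)=1$. Algorithm \ref{alg1} converts the counts exactly into folded Gaussian variables and then removes most of the bias by deconvolution.

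\begin{algorithm}[ht]
\caption{Deconvolved ensemble}\label{alg1}
\begin{algorithmic}[1]
\STATE Set $J=\log(eN/\ell)$ and $\Psi=\Phi*\tilde k$, where $\tilde k$ has Fourier transform $\chi(\omega/\sqrt J)\,e^{|\omega|^2/4}$.
\STATE Draw independent $W_{x,o}\sim\mathrm{Gamma}(n_{x,o}+\frac12,1)$, and set $T_x=\Psi\big((\sqrt{W_{x,o}})_{o\in\cO}\big)$.
\STATE Define $\hat L(f)=m^{-1}\sum_x[n_xf(x)^2-2T_xf(x)]$.
\STATE \textbf{Output:} $f_{\hat w}$, where $\hat w$ minimizes $\frac12\hat L(f_w)+\frac12\sum_kw_k\hat L(f_k)$ over the simplex.
\end{algorithmic}
\end{algorithm}

\paragraph{Known covariate distribution.}
Fix an order $r\ge1$. Put
\[
\lambda_0=(\ell/N)^{1/r},\qquad m_x=\max\{r,\lfloor\lambda_x/2\rfloor\},\qquad I_x=1\{n_x\ge m_x\},\qquad \pi_x=\E I_x.
\]
For a polynomial $q$ of degree at most $r$, let $\tilde q_x$ be its U-statistic estimate from the first $m_x$ records at $x$. That is, evaluate the factors of each monomial at the vectors $\Gamma(O_i)$ of distinct records, and average over all choices. Define
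\begin{equation}\label{pool}
T_x(q)=\lambda_xI_x\tilde q_x/\pi_x\quad\text{if }\lambda_x\ge\lambda_0,\qquad T_x(q)=0\quad\text{otherwise}.
\end{equation}

\begin{algorithm}[ht]
\caption{Contour tournament, for a scale of degree $r$}\label{alg2}
\begin{algorithmic}[1]
\STATE Truncate every candidate to the interval $\theta(U)$, and write $q_x^{jk}=q_{f_j(x),f_k(x)}$.
\STATE If $r\ge2$, set $S_{jk}=m^{-1}\sum_xT_x(q_x^{jk})$. If $r=1$, use all $n$ units and set $S_{jk}=n^{-1}\sum_iq_{X_i}^{jk}(\Gamma(O_i))$, which does not require $P$.
\STATE \textbf{Output:} $f_{\hat\jmath}$, where $\hat\jmath$ minimizes $\max_kS_{jk}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Causal stacking of order $r$}\label{alg3}
\begin{algorithmic}[1]
\STATE Let $q$ be a best uniform approximation to $\theta$ on $U$ of degree at most $r$.
\STATE \textbf{Output:} $f_{\hat w}$, where $\hat w$ minimizes $\|f_w\|^2-2m^{-1}\sum_xT_x(q)f_w(x)$ over the simplex.
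\end{algorithmic}
\end{algorithm}

\subsection{Practical recommendations}
\begin{itemize}
\item \textbf{Choice of scale.} With many covariates and no trusted outcome model, compare models on a collapsible scale. On other scales, a guarantee must rest on extra assumptions or on repeated profiles.
\item \textbf{Covariate frequencies.} On a noncollapsible scale of finite degree, use population frequencies when they are available. They reduce the required sample size by a power of $N$.
\end{itemize}

\section{Related Work}

The rate $(\log K)/n$ is optimal for aggregating regression models \cite{tsy}. Nie \& Wager \cite{nw} and Han \& Wu \cite{hw} proposed stacking for the CATE. Lan \& Syrgkanis \cite{ls} obtained the optimal CATE rate using Q-aggregation \cite{drz,lr}, which is also the last step of Algorithm \ref{alg1}. Their theory extends to losses with unknown nuisance functions, with additional terms for the nuisance errors. We ask what can be guaranteed when nothing is assumed about those functions.

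Collapsibility is a classical topic in epidemiology \cite{grp,col}, and Kenah \cite{ken} describes it through straight contours. Convexity of contours is also the basic condition for a functional to minimize an expected loss \cite{gne,ste}. Casalaina-Martin et al.\ \cite{cas} allow the loss to use several observations, and use algebraic properties of contours to bound how many are needed. That idea is the closest precursor of our degree. These papers do not give aggregation rates.

Our proofs use moment matching and polynomial approximation as developed for estimating a single functional \cite{lns,rrss,vv,jvhw,wy}, where thresholds of order $N/\log N$ are familiar. The closest causal paper is Zeng et al.\ \cite{zen}. They prove a lower bound of this kind for the average effect in observational studies with discrete covariates, and obtain faster rates under additional structure. Using pairs within sparse strata to estimate a common odds ratio goes back to Mantel \& Haenszel \cite{mh}. The kernel in Algorithm \ref{alg1} is a deconvolution kernel \cite{sc}, and the min--max rule in Algorithm \ref{alg2} follows the tests of Birg\'e and Baraud \cite{bir,bar}. Our contribution is the classification of all regular scales, with matching bounds in $(n,N,K)$.

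\section{Theoretical Analysis}

We begin with an unknown covariate distribution, which is the setting of \cite{hw}.

\begin{theo}\label{t1}\textbf{(Dichotomy)}
\begin{enumerate}
\item[(a)] If $\theta$ is collapsible, there is a $C_0$ such that, for every $C\ge C_0$,
\[
R_C\asymp\min\Big\{1,\frac{\log K}{n}\Big\}.
\]
If $\theta$ is affine, one can take $C_0=1$.
\item[(b)] If $\theta$ is not collapsible, then for every $C\ge1$,
\[
R_C\asymp\min\Big\{1,\frac{N}{n\log(eN/\log K)}\Big\}.
\]
The same holds at $C=1$ whenever $\theta$ is not affine. Algorithm \ref{alg1} attains this rate with leading constant one.
\end{enumerate}
\end{theo}

\begin{coro}\label{c2}\textbf{(Asymptotic implication)}\\
Suppose $\log K=o(n)$. The regret can tend to zero uniformly in $N$ with $C=1$ if and only if $\theta$ is affine, and with some finite $C$ if and only if $\theta$ is collapsible. For a noncollapsible scale and $K=2$, it can tend to zero if and only if $n\log N/N\to\infty$.
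\end{coro}

Once $P$ is known, noncollapsible scales are no longer equally hard.

\begin{theo}\label{t3}\textbf{(Degree law)}\\
Suppose $\theta$ has finite degree $r$, with constant $\kappa$ in \eqref{sand}. For every $C\ge8\kappa+6$,
\[
\Rk_C\asymp\min\Big\{1,\frac{N^{1-1/r}(\log K)^{1/r}}{n}\Big\},
\]
and Algorithm \ref{alg2} attains this rate. If the degree is infinite, the lower bound holds for every finite $r$ and every $C\ge1$.
\end{theo}

The last result concerns leading constant one. Let $\varepsilon_r$ be the uniform distance on $U$ from $\theta$ to the polynomials of degree at most $r$.

\begin{theo}\label{t4}\textbf{(Ensembling versus selection)}\\
For every scale and every $r\ge1$, the output $\hat f$ of Algorithm \ref{alg3} satisfies
\[
\E\|\hat f-\tau\|^2\le\min_{w\in\mathrm{simplex}}\|f_w-\tau\|^2+\varepsilon_r^2+c\Big(\sqrt{\frac{\log K}{n}}+\frac{d_r}{n}\Big).
\]
Along any sequence with $d_r/n\to0$ and $n/d_{r+1}\to0$, we have $\Rk_1\to\varepsilon_r^2$. Along the same sequence, every rule that selects one candidate has worst-case regret at least $2\varepsilon_r-o(1)$ at $C=1$, even if it knows $P$.
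\end{theo}

All proofs are in the appendix. We add three remarks.
\begin{itemize}
\item Estimating each $u(x)$ separately has risk $O(N/n)$. By Theorem \ref{t1}(b), a library improves on this by only a logarithm in the worst case, however large a leading constant we allow.
\item The affine case of Theorem \ref{t1}(a) is known \cite{tsy,lr,ls}. We include it to complete the classification.
\item For fixed $K$ and $n=N^\alpha$, Theorem \ref{t4} shows that the limiting regret is a step function of $\alpha$. It equals $\varepsilon_r^2$ for $1-1/r<\alpha<1-1/(r+1)$. It can drop only when groups of two, three, four, and so on first begin to share a profile.
\end{itemize}

\section{Examples}\label{examples}

The degree can usually be read from the formula for the scale.

\begin{prop}\label{p5}\textbf{(Computing the degree)}
\begin{enumerate}
\item[(a)] The degree is one if and only if $\theta$ is collapsible.
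\item[(b)] If the degree is at most $r$, then the part of each contour in the interior of $U$ lies in the zero set of a nonzero polynomial of degree at most $r$.
\item[(c)] Let $\theta=h(\alpha/\beta)$, where $h$ is smooth with $h'>0$, and $\alpha,\beta$ are polynomials of degree at most $r$ with $\beta>0$ on $U$. Then the degree is at most $r$. It equals $r$ if $\alpha-a\beta$ is irreducible of degree $r$ for some value $a$ that $\alpha/\beta$ takes in the interior of $U$.
\end{enumerate}
\end{prop}

Table \ref{tab} lists some consequences. In each row, $U$ is any convex body on which the scale is regular.

\begin{table}[ht]
\centering
\caption{Order of the sample size needed for a small fixed regret, with $K=2$ and $C$ large}\label{tab}
\begin{tabular}{lccc}
\hline
Scale & Degree & $P$ known & $P$ unknown\\
\hline
Risk difference, risk ratio, complier effect & 1 & $1$ & $1$\\
Odds ratio & 2 & $N^{1/2}$ & $N/\log N$\\
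Risk difference with unknown propensities & 2 & $N^{1/2}$ & $N/\log N$\\
Ratio of odds ratios in a $2\times2$ factorial trial & 4 & $N^{3/4}$ & $N/\log N$\\
Cumulative hazard ratio & $\infty$ & see below & $N/\log N$\\
\hline
\end{tabular}
\end{table}

The scales in the first row are ratios of affine functions. The next three rows have contour polynomials
\begin{gather*}
\mu_1(1-\mu_0)-a\mu_0(1-\mu_1),\qquad y_1(1-e)-y_0e-ae(1-e),\\
\mu_{11}\mu_{00}(1-\mu_{10})(1-\mu_{01})-a\mu_{10}\mu_{01}(1-\mu_{11})(1-\mu_{00}).
\end{gather*}
Here $e$ is the propensity and $y_z$ is the probability of $\{Z=z,Y=1\}$. For $a\notin\{0,1\}$, each polynomial is linear in its first displayed variable with coprime coefficients, and is therefore irreducible. Comparing the first and third rows shows what randomization buys, even when there is no unmeasured confounding.

The cumulative hazard ratio has contours $1-\mu_1=(1-\mu_0)^a$. For irrational $a$ the powers $z^{i+aj}$, $i,j\ge0$, are linearly independent, so the contour is not algebraic. Thus, even with $P$ known, no sample size $N^\alpha$ with $\alpha<1$ makes the regret vanish.

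\section{Discussion}

The guarantee of Han \& Wu rests on two things: randomization, and the linearity of the CATE. We have shown that linearity is necessary for a dimension-free guarantee with leading constant one, and that collapsibility is necessary for any dimension-free guarantee. We have also determined the cost when these properties fail.

Several questions remain. We have not optimized $C_0$. For infinite degree and known $P$, our upper and lower bounds differ by a subpolynomial factor. Our results concern the worst case and finite outcomes, so it would be useful to treat quantile effects and smooth baseline risks. Finally, the algorithms were designed to attain the optimal rates, and we have not studied their numerical performance.

\appendix
\section{Proofs}

\subsection{Preliminaries}
A Poisson($n/2$) variable exceeds $n$ with probability at most $e^{-cn}$, and all losses are bounded. At a cost of $O(1/n)$, we may therefore analyze the algorithms as if the supply of units were unlimited. The counts $n_{x,o}$ are then independent Poisson variables with means $\lambda_xQ_{u(x)}(o)$.

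We use two standard facts. If $\xi$ is centered and $|\gamma\xi|\le1$, then $\log\E e^{\gamma\xi}\le\gamma^2\E\xi^2$ (Bernstein's bound). Also, for $\gamma>0$,
\begin{equation}\label{max}
\max_{j\le M}\log\E e^{\gamma\xi_j}\le a\quad\Longrightarrow\quad\E\max_{j\le M}\xi_j\le(a+\log M)/\gamma.
\end{equation}

\begin{lemm}\label{mgf}
Suppose $\xi$ is centered and $|\xi|\le a\rho+b\rho^2$, where $\rho\ge0$ and $\E e^{\rho^2/c_0}\le c_0$. Then $\log\E e^{\gamma\xi}\le c\gamma^2(a^2+b^2)$ whenever $|\gamma|b\le1/(4c_0)$, with $c$ depending only on $c_0$.
\end{lemm}
\begin{proof}
We have $|\gamma\xi|\le c_0\gamma^2a^2+\rho^2/(2c_0)$. Hence
\[
\E e^{\gamma\xi}\le1+\gamma^2\E[\xi^2e^{|\gamma\xi|}]\le1+c\gamma^2(a^2+b^2)e^{c_0\gamma^2a^2}.
\]
Now use $1+ye^z\le e^{y+z}$ for $y,z\ge0$.
\end{proof}

Two probability measures on $U$ \emph{match to order $j$} if they give the same integral to every polynomial of degree at most $j$.

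\begin{lemm}\label{dual}
Let $\varphi,\psi$ be continuous on $U$. If no polynomial $q$ of degree at most $j$ satisfies $\varphi\le q\le\psi$, then some $\nu_+,\nu_-$ match to order $j$ and satisfy $\int\varphi\,d\nu_+\ge\int\psi\,d\nu_-$.
\end{lemm}
\begin{proof}
Map each pair of probability measures to its vector of moment differences up to order $j$, followed by $\int\psi\,d\nu_--\int\varphi\,d\nu_+$. The image is compact and convex. If the conclusion fails, it misses the ray $\{0\}\times(-\infty,0]$. Strict separation then gives a polynomial $q$ of degree at most $j$ and a number $a\ge0$ such that
\[
\int(q-a\varphi)\,d\nu_++\int(a\psi-q)\,d\nu_->0\qquad\text{for all }\nu_\pm.
\]
Taking $\nu_+=\nu_-$ shows that $a>0$, so we rescale to $a=1$. Then $\min(q-\varphi)+\min(\psi-q)>0$. Thus $q-\min(q-\varphi)$ lies between $\varphi$ and $\psi$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{p5}}
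We first give a sufficient condition. Suppose there is a $\Lambda$ such that, for each $a\in\theta(U)$, some polynomial $p_a$ of degree at most $r$ satisfies
\begin{equation}\label{suff}
p_a(u)=w_a(u)(\theta(u)-a),\qquad1\le w_a(u)\le\Lambda\quad\text{on }U.
\end{equation}
Put $\delta=t-s$, $a=(s+t)/2$ and $q=4\delta p_a$. Then
\[
q=2w_a\delta^2+4w_a\delta(\theta-t)\ge\delta^2-4\Lambda^2(\theta-t)^2,
\]
and symmetrically $q\le4\Lambda^2(\theta-s)^2-\delta^2$. So the degree is at most $r$.

\emph{Part (b).} Fix a value $a$ taken in the interior of $U$. Normalize $q_{a-\delta,a+\delta}$ to have supremum norm one on $U$, and take a subsequential limit $q\ne0$ as $\delta\downarrow0$. Since $\nabla\theta\neq0$, each interior point of the contour at $a$ is a limit of points on the contours at $a+\delta$, and also of points on the contours at $a-\delta$. The polynomials are positive at the former and negative at the latter. Hence $q$ vanishes at that point.

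\emph{Part (c).} A fixed multiple of $\alpha-h^{-1}(a)\beta$ satisfies \eqref{suff}. For the second claim, the common zeros of coprime polynomials have codimension at least two. So the irreducible polynomial $\alpha-a\beta$ divides any polynomial provided by (b) for its contour.

\emph{Part (a).} An affine function cannot be positive at two points and negative between them. Therefore degree one implies collapsibility.

Conversely, let $\theta$ be collapsible. For $b\in\Omega$, put $p_b(u)=\langle\nabla\theta(b),u-b\rangle$ and $H_b=\{p_b=0\}$. If $u,b\in U$ and $\theta(u)=\theta(b)$, then $\theta$ is constant on the segment between them, so $u\in H_b$. For interior $b$, the implicit function theorem now shows that the contour coincides with $H_b$ near $b$. By analyticity, $\theta$ is constant on $H_b\cap\Omega$.

This extends to every $b\in\Omega$. Let $y_b$ be the projection of $y$ onto $\nabla\theta(b)^\perp$. The function $\theta(b+y_b)-\theta(b)$ is analytic on the connected open set $\{(b,y):b\in\Omega,\ b+y_b\in\Omega\}$. It vanishes when $b$ is interior to $U$, and hence everywhere.

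Thus, for $u,b\in U$, the numbers $\theta(u)-\theta(b)$ and $p_b(u)$ vanish together. Otherwise they have the same sign, as one sees by following the segment from $b$ to $u$. We claim that their ratio is bounded away from zero and infinity. By compactness it suffices to consider sequences $(b_i,u_i)\to(b,u)$ with $u\in H_b$. Project $u_i$ onto $H_{b_i}$, where $\theta=\theta(b_i)$, and apply the mean value theorem. This gives
\[
\frac{\theta(u_i)-\theta(b_i)}{p_{b_i}(u_i)}\to\frac{\langle\nabla\theta(u),\nabla\theta(b)\rangle}{|\nabla\theta(b)|^2}.
\]
The limit is nonzero, since both gradients are nonzero and normal to $H_b$. Hence \eqref{suff} holds with $r=1$. \qed

\subsection{Proof of Theorem \ref{t3}}

\begin{lemm}\label{poolmgf}
Let $q$ have degree at most $r$ and be bounded by a constant on $U$. If $\lambda_x\ge\lambda_0$, then $\E T_x(q)=\lambda_xq(u(x))$. Moreover, for $|\gamma|\le c'\lambda_0^{r-1}$,
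\[
\log\E e^{\gamma(T_x(q)-\E T_x(q))}\le c\gamma^2\big[\lambda_x|\nabla q(u(x))|^2+\min\{1,\lambda_x\}^{2-r}\big].
\]
\end{lemm}
\begin{proof}
View the records at $x$ as the start of an infinite i.i.d.\ sequence independent of $n_x$. This gives unbiasedness. We drop the subscript $x$, and note that the coefficients of $q$ are bounded.

If $\lambda<2r$, then $\pi\ge e^{-\lambda}\lambda^r/r!\gtrsim\lambda^r$. So $|T|\lesssim\lambda_0^{1-r}$ and $\E T^2\lesssim\lambda^{2-r}$, and Bernstein's bound applies.

If $\lambda\ge2r$, the U-statistic uses $\lfloor\lambda/2\rfloor$ records, and $1-\pi\le e^{-\lambda/8}$. Let $\bar\Gamma$ be the average of $\Gamma$ over these records. Then $|\tilde q-q(\bar\Gamma)|\lesssim1/\lambda$, since only a fraction $O(1/\lambda)$ of index tuples contain a repetition. By Taylor's theorem,
\[
|\tilde q-q(u)|\le|\nabla q(u)|\,|\bar\Gamma-u|+c|\bar\Gamma-u|^2+c/\lambda.
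\]
We also have $T-\E T=(\lambda I/\pi)(\tilde q-q(u))+\lambda q(u)(I/\pi-1)$. Therefore
\[
|T-\E T|\lesssim\sqrt\lambda\,|\nabla q(u)|\rho+\rho^2,\qquad\rho=1+\sqrt\lambda\,|\bar\Gamma-u|+\sqrt\lambda\,(1-I).
\]
Hoeffding's inequality and the bound on $1-\pi$ show that $\rho$ satisfies the hypothesis of Lemma \ref{mgf}, which completes the proof.
\end{proof}

\paragraph{Upper bound.}
We first bound the gradient of $q_{s,t}$. By \eqref{sand}, $|q_{s,t}|\lesssim(\theta-s)^2+(t-s)^2$ on $U$. Fix $u\in U$ and $s\neq t$, and put $h=(|\theta(u)-s|+|t-s|)/4\in(0,1]$. Since $U$ is convex and $\theta$ is Lipschitz, the polynomial $v\mapsto q_{s,t}(u+h(v-u))$ is $O(h^2)$ on $U$. All norms on polynomials of degree at most $r$ are equivalent, so its gradient at $u$ is also $O(h^2)$. That is,
\begin{equation}\label{grad}
|\nabla q_{s,t}(u)|\lesssim|\theta(u)-s|+|t-s|.
\end{equation}

Truncation only improves the candidates. Let $*$ index the best truncated candidate, and define
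\begin{gather*}
L_*=\|f_*-\tau\|^2,\qquad e_k=\|f_k-f_*\|^2,\qquad \bar S_k=\sum_xP(x)q_x^{*k}(u(x)),\\
\Delta=\max_k\,(S_{*k}-\bar S_k-e_k/2).
\end{gather*}
By \eqref{sand}, $S_{*k}\le\kappa L_*-e_k/2+\Delta$ for every $k$. Antisymmetry and the definition of $\hat\jmath$ give
\[
e_{\hat\jmath}/2-\kappa L_*-\Delta\le S_{\hat\jmath*}\le\max_kS_{*k}\le\kappa L_*+\Delta.
\]
Hence $\|f_{\hat\jmath}-\tau\|^2\le2L_*+2e_{\hat\jmath}\le(2+8\kappa)L_*+8\Delta$. It remains to show that $\E\Delta\le L_*/2+cd_r/n$.

If $r=1$, the gradient of $q_{s,t}$ is constant. Applying \eqref{sand} and \eqref{grad} at a point where $\theta=s$ gives $|q_{s,t}(\Gamma)|\lesssim|t-s|$. So the summands of $S_{*k}$ are bounded, with mean $\bar S_k$ and variance $O(e_k)$. Bernstein's bound with a small constant $\gamma$ and \eqref{max} give $\E\Delta\lesssim\ell/n$.

If $r\ge2$, the discarded profiles contribute $|\E S_{*k}-\bar S_k|\lesssim N\lambda_0/m=d_r/m$. Lemma \ref{poolmgf}, \eqref{grad} and independence give
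\[
\log\E e^{\gamma m(S_{*k}-\E S_{*k})}\le c\gamma^2\big[m(L_*+e_k)+N\lambda_0^{2-r}\big].
\]
Take $\gamma$ to be a small multiple of $\lambda_0^{r-1}$, so that $c\gamma\le1/2$. Since $\ell=N\lambda_0^r$, both $\ell/\gamma$ and $\gamma N\lambda_0^{2-r}$ are $O(d_r)$. The claim follows from \eqref{max}.

\paragraph{The hard instances.}
We may truncate every output to $[-2,2]$. Given laws $\nu_\pm$ on $U$ and numbers $t_\pm\in[-2,2]$, define their \emph{gap} by
\begin{equation}\label{gap}
g=\inf_{a\in[-2,2]}\ \frac12\sum_\pm\int\big[(a-\theta)^2-C(t_\pm-\theta)^2\big]\,d\nu_\pm.
\end{equation}
The integrand is at most $M=9C$ in absolute value.

Let $B=\min\{\lfloor\log_2K\rfloor,N-1\}$ and $G=\lfloor(N-1)/B\rfloor$. Then $BG\ge N/4$ and $G\le2N/\ell$. Form $B$ blocks of $G$ \emph{hard} profiles, and reserve one \emph{spare} profile. At the spare profile, $u$ is fixed and all candidates equal $\tau$. The library contains all $2^B$ functions that equal either $t_+$ or $t_-$ on each block, with repetitions to reach size $K$.

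Give each block an independent uniform sign. For a hard profile $x$ in a block with sign $\sigma$, put
\[
D_x=(\hat f(x)-\tau(x))^2-C(t_\sigma-\tau(x))^2.
\]
Comparing with the candidate that has the true signs, we see that
\begin{equation}\label{cmp}
\|\hat f-\tau\|^2-C\min_k\|f_k-\tau\|^2\ge\sum_{x\ \mathrm{hard}}P(x)D_x.
\end{equation}

\paragraph{Lower bound.}
Suppose $\nu_\pm$ match to order $j-1$. Give each hard profile mass $\beta\le1/N$, and give the remaining mass to the spare. Given the signs, draw the $u(x)$ independently from $\nu_\sigma$.

Condition on $X_1,\dots,X_n$. Suppose $x$ is not sampled and no profile in its block is sampled $j$ or more times. The likelihood at each profile of that block is then a polynomial in $u$ of degree less than $j$. So the data have the same law under both signs, and $(\sigma,u(x))$ is independent of the data. The conditional mean of $D_x$ is therefore at least $g$. The supposition fails with probability at most $n\beta+G(n\beta)^j$. By \eqref{cmp},
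\begin{equation}\label{low}
\Rk_C\ge BG\beta\,\big[g-2M\big(n\beta+G(n\beta)^j\big)\big].
\end{equation}
If $g>0$, take $\beta=\min\{1/N,\ gG^{-1/j}/(8Mn)\}$. The bracket is then at least $g/2$, so $\Rk_C\gtrsim\min\{1,d_j/n\}$.

It remains to find a pair with $g>0$ whenever $j$ is at most the degree. In that case \eqref{sand} fails for polynomials of degree at most $j-1$, with $\kappa=16(C+1)$ and some $s\ne t$. Put $t_+=t$, $t_-=s$ and $\delta=t-s$. Lemma \ref{dual} gives laws that match to order $j-1$ and satisfy
\[
\sum_\pm\int(\theta-t_\pm)^2\,d\nu_\pm\le\frac{\delta^2}{8(C+1)}.
\]
Since $(a-\theta)^2\ge(a-t_\pm)^2/2-(\theta-t_\pm)^2$, we get $g\ge\delta^2/8-\delta^2/16>0$. This covers both finite and infinite degree. \qed

\subsection{Proof of Theorem \ref{t1} and Corollary \ref{c2}}

\paragraph{The pseudo-outcomes.}
Let $v_{x,o}=\lambda_xQ_{u(x)}(o)$ and $y_x=(\sqrt{v_{x,o}})_o$. Then $|y_x|^2=\lambda_x$ and $\Phi(y_x)=\lambda_x\tau(x)$. By the Poisson mixture representation of the noncentral chi-square law, $2W_{x,o}$ has one degree of freedom and noncentrality $2v_{x,o}$. Thus $(\sqrt{W_{x,o}})_o$ has the law of the coordinatewise absolute value of $y_x+\zeta$, where $\zeta\sim\mathcal N(0,I/2)$. Since $\Psi$ is even in each coordinate, $T_x$ has the law of $\Psi(y_x+\zeta)$.

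The characteristic function of $\zeta$ is $e^{-|\omega|^2/4}$. Hence $\E T_x=(\Phi*k)(y_x)$, where $k$ has Fourier transform $\chi(\omega/\sqrt J)$. We have $\int k=1$ and, by scaling, $\int|z|^i|k(z)|\,dz\lesssim J^{-i/2}$ for $i=1,2$. Also $|\Phi(y+z)-\Phi(y)|\lesssim(|y|+|z|)|z|$. So the bias $b_x=\E T_x-\lambda_x\tau(x)$ satisfies
\begin{equation}\label{bias}
|b_x|\lesssim\sqrt{\lambda_x/J}+1/J.
\end{equation}

Put $A=e^{J/3}$. The Fourier transform of $\tilde k$ is supported in a ball of radius $\sqrt J$. Its derivatives of any fixed order are bounded by $e^{J/4}$ times a polynomial in $J$. Cauchy--Schwarz and Plancherel's theorem give $\int(1+|z|)|\tilde k(z)|\,dz\lesssim A$, and therefore
\[
|\Psi(y+z)-\Psi(y)|\lesssim A(1+|y|+|z|)|z|.
\]
Lemma \ref{mgf} with $\rho=1+|\zeta|$ now yields
\begin{equation}\label{noise}
\log\E e^{\gamma(T_x-\E T_x)}\le c\gamma^2A^2(1+\lambda_x)\qquad\text{for }|\gamma|\le c'/A.
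\end{equation}

\paragraph{Upper bound in (b).}
Let $f_*$ be the best candidate, $h_j=f_j-f_*$, and $\|f\|_m^2=m^{-1}\sum_xn_xf(x)^2$. The objective of Algorithm \ref{alg1} equals $\hat L(f_w)+\frac12\sum_jw_j\|f_j-f_w\|_m^2$. It is also $\frac12\|f_w\|_m^2$ plus a linear function of $w$. Its value at the vertex $*$ therefore exceeds its minimum by at least $\frac12\|\hat f-f_*\|_m^2$. Rearranging,
\[
\hat L(\hat f)-\hat L(f_*)+\frac12\sum_j\hat w_j\|h_j\|_m^2\le0.
\]
The left side equals $\sum_{j,k}\hat w_j\hat w_kV_{jk}$, where
\[
V_{jk}=\frac1m\sum_x\Big[n_x\big(h_jh_k+2f_*h_j+\tfrac12h_j^2\big)(x)-2T_xh_j(x)\Big].
\]
On the other hand,
\[
\sum_{j,k}\hat w_j\hat w_k\E V_{jk}=\|\hat f-\tau\|^2-\|f_*-\tau\|^2+\sum_j\hat w_j\Big[\frac12\|h_j\|^2-\frac2m\sum_xb_xh_j(x)\Big].
\]
By \eqref{bias}, the bracket is at least $\|h_j\|^2/4-cN/(mJ)$. Thus
\begin{equation}\label{qagg}
\|\hat f-\tau\|^2-\|f_*-\tau\|^2\le\max_{j,k}\Big(\E V_{jk}-V_{jk}-\frac14\|h_j\|^2\Big)+\frac{cN}{mJ}.
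\end{equation}
The coefficients of $n_x$ and $T_x$ in $mV_{jk}$ are $O(|h_j(x)|)$. We have $\log\E e^{\gamma(n_x-\lambda_x)}\le\gamma^2\lambda_x$ for $|\gamma|\le1$. Combining this with \eqref{noise} by Cauchy--Schwarz, and using independence across profiles,
\[
\log\E e^{\gamma m(\E V_{jk}-V_{jk})}\le c\gamma^2A^2(m\|h_j\|^2+N)\qquad\text{for }0<\gamma\le c'/A.
\]
Take $\gamma$ to be a small multiple of $A^{-5/2}$, so that $c\gamma A^2\le1/4$. Since $\ell=eNA^{-3}$, \eqref{max} bounds the expected maximum in \eqref{qagg} by
\[
\frac{2\ell/\gamma+c\gamma A^2N}{m}\lesssim\frac{Ne^{-J/6}}{m}\lesssim\frac{d_*}{n}.
\]
Hence $R_C\le R_1\lesssim\min\{1,d_*/n\}$ for every scale.

\paragraph{Lower bound in (b).}
Let $\nu_+$ be a two-point law and $\nu_-$ the point mass at its mean, and put $t_\pm=\int\theta\,d\nu_\pm$. If $\theta$ is not affine, we can arrange that $t_+\ne t_-$. The gap \eqref{gap} at $C=1$ is then $g=(t_+-t_-)^2/4>0$. If $\theta$ is not collapsible, we can also put $\nu_+$ on a single contour, and the gap has this value for every $C$.

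These laws match only to order one. We hide their higher moments by making a few profiles unusually frequent. Set
\[
\eta=\min\{g/(14M),e^{-2}\},\qquad H=\lceil\log(G/\eta)\rceil,\qquad\xi_0=\eta/(2H^2).
\]
Note that $2\le H\lesssim\log(eN/\ell)$.

\emph{Step 1: the priors.} Let $q$ be a univariate polynomial of degree less than $H$ with $q(0)=0$. Markov's inequality for derivatives gives $\sup_{[0,\xi_0]}|q|\le\eta\sup_{[0,1]}|q|$. As $\eta<1$, it follows that $|q(\xi_0)|\le\eta\sup_{[\xi_0,1]}|q|$. By the Hahn--Banach and Riesz theorems, $q\mapsto q(\xi_0)$ is represented by a signed measure on $[\xi_0,1]$ of total variation at most $\eta$. Multiply this measure by $\xi_0/\xi$ to obtain $\omega=\omega^+-\omega^-$, which satisfies
\[
\int d|\omega|\le\eta,\qquad\int\xi\,d|\omega|\le\eta\xi_0,\qquad\int\xi^a\,d\omega=\xi_0^a\quad(2\le a\le H).
\]
Define two laws for a pair $(\xi,u)$ by
\[
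\Pi_\pm=\pi\big[\delta_{\xi_0}\otimes\nu_\pm+\omega^-\otimes\nu_\pm+\omega^+\otimes\nu_\mp\big],\qquad\pi=\Big(1+\int d|\omega|\Big)^{-1}\ge\frac12.
\]
Their difference is $\pi(\delta_{\xi_0}-\omega)\otimes(\nu_+-\nu_-)$. It annihilates $\xi^aq(u)$ whenever $\deg q\le a\le H$. Indeed, the second factor does so if $a\le1$, and the first does so if $a\ge2$.

\emph{Step 2: the experiment.} Use the blocks, signs and library above. At each hard profile draw $(\xi,u)\sim\Pi_\sigma$, independently given the signs, and assign the intensity $\iota_x=H\xi/8$. Give the spare profile intensity $4n/\eta$. Let $\Lambda=\sum_x\iota_x$ and $P(x)=\iota_x/\Lambda$. Generate a Poisson($\iota_x$) number of records from $Q_{u(x)}$ at each profile.

Fix a procedure with worst-case regret $R$, which is necessarily nonnegative. If there are at least $n$ units, give it $n$ of them chosen in random order. These form an i.i.d.\ sample. Otherwise set $\hat f=0$. By Chebyshev's inequality, the latter case has probability at most $\eta$ for every value of the parameters. Multiplying \eqref{cmp} by $\Lambda$ and averaging over the prior gives
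\begin{equation}\label{red}
\E\sum_{x\ \mathrm{hard}}\iota_xD_x\le R\,\E\Lambda+\eta M\,\E\sum_{x\ \mathrm{hard}}\iota_x.
\end{equation}

\emph{Step 3: the signs are hidden.} The data at a hard profile can be generated from a Poisson($H/8$) number of trials. Each trial produces record $o$ with probability $\xi Q_u(o)$, and nothing with probability $1-\xi$. For at most $H$ trials, the probability of any sequence of results is a combination of terms $\xi^aq(u)$ with $\deg q\le a\le H$. More than $H$ trials occur with probability at most $(e/8)^H\le e^{-H}$. By Step 1, the two data laws at one profile are within total variation $e^{-H}$. Those of a block are therefore within $Ge^{-H}\le\eta$.

\emph{Step 4: the loss.} Call $x$ \emph{typical} if it was drawn from the first component of $\Pi_\sigma$. This has probability $\pi$ under either sign, and its intensity is then $\iota=\eta/(16H)$. Condition on $x$ being typical. It is sampled with probability at most $\eta$, so deleting its records changes the mean of $D_x$ by at most $2M\eta$. The remaining data are independent of $u(x)$ given $\sigma$, and their laws under the two signs are within $\eta$. Hence
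\[
\E[D_x\mid x\text{ typical}]\ge g-4M\eta.
\]
Also $\E[\iota_x;\ x\text{ not typical}]\le\eta\pi\iota$. Put $S=BG\pi\iota$, so that $S\gtrsim d_*$. The left side of \eqref{red} is at least $S(g-5M\eta)$, and $\E\sum_{\mathrm{hard}}\iota_x\le2S$. We conclude that
\[
R\ge\frac{S(g-7M\eta)}{4n/\eta+2S}\gtrsim\min\{1,d_*/n\}.
\]

\paragraph{Part (a) and the corollary.}
A collapsible scale has degree one by Proposition \ref{p5}. Algorithm \ref{alg2} then does not use $P$, so Theorem \ref{t3} gives the upper bound. The lower bound follows from \eqref{low} with $j=1$, which applies to every $C\ge1$.

If $\theta$ is affine, run the last two steps of Algorithm \ref{alg1} with $T_x=\sum_{i:X_i=x}\theta(\Gamma(O_i))$, summing over retained units. This is a compound Poisson variable with bounded jumps. So $b_x=0$, and \eqref{noise} holds with right side $c\gamma^2\lambda_x$ for small $|\gamma|$. The argument around \eqref{qagg}, with constant $\gamma$, gives $R_1\lesssim\ell/n$.

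Neither of these two upper bounds uses the restriction $K\le e^N$. Corollary \ref{c2} follows from them and from part (b), first letting $N\to\infty$ and then setting $K=2$. \qed

\subsection{Proof of Theorem \ref{t4}}
Let $f$ be any convex combination of the candidates. Put $h=f-\hat f$ and $T_x=T_x(q)$. The first-order condition for Algorithm \ref{alg3} is $\sum_x(T_x-\lambda_x\hat f(x))h(x)\le0$. Therefore
\[
\|\hat f-\tau\|^2-\|f-\tau\|^2=2\langle\tau-\hat f,h\rangle-\|h\|^2\le\frac2m\sum_x(\lambda_x\tau(x)-T_x)h(x)-\|h\|^2.
\]
Split $\lambda_x\tau(x)-T_x$ into the approximation error $\lambda_x(\theta-q)(u(x))$, the error $\lambda_xq(u(x))-\E T_x$ from discarded profiles, and the noise $\E T_x-T_x$. Since $2\varepsilon_r\|h\|-\|h\|^2\le\varepsilon_r^2$, the right side is at most
\[
\varepsilon_r^2+\frac{cd_r}{m}+\frac4m\max_k\Big|\sum_x(T_x-\E T_x)f_k(x)\Big|.
\]
By Lemma \ref{poolmgf}, each sum has log moment generating function at most $c\gamma^2(m+N\lambda_0^{2-r})$ for $|\gamma|\le c'\lambda_0^{r-1}$. For $r=1$ this uses $\sum_x\lambda_x=m$. Apply \eqref{max} with $\gamma$ a small multiple of $\min\{\lambda_0^{r-1},\sqrt{\ell/m}\}$. This proves the finite-sample bound. Since $\ell\le d_r$, it implies $\limsup\Rk_1\le\varepsilon_r^2$ along the stated sequences.

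The lower bounds are trivial if $\varepsilon_r=0$, so fix $0<\varepsilon<\varepsilon_r$. Lemma \ref{dual}, applied to $\theta-\varepsilon$ and $\theta+\varepsilon$, gives laws that match to order $r$ and whose means $a_\pm=\int\theta\,d\nu_\pm$ satisfy $a_+-a_-\ge2\varepsilon$. With $t_\pm=a_\pm$ and $C=1$, the gap is at least $\varepsilon^2$.

Apply \eqref{low} with $j=r+1$ and $\beta=1/N$. The assumptions force $N/\ell\to\infty$, so $BG/N\to1$. They also give $n/N\to0$ and $G(n/N)^{r+1}\lesssim(n/d_{r+1})^{r+1}\to0$. Hence $\liminf\Rk_1\ge\varepsilon^2$.

For selection, take $t_\pm=(a_++a_-)/2\pm1$ instead. A selection rule predicts $t_+$ or $t_-$ at every hard profile, so the infimum in \eqref{gap} may be restricted to these two values. Either value gives $g=a_+-a_-\ge2\varepsilon$. The proof of \eqref{low} then shows that the limiting worst-case regret is at least $2\varepsilon$. Letting $\varepsilon\uparrow\varepsilon_r$ completes the proof. \qed

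\end{document}
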